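# Arbitrarily Poor Input-to-State Gains for Periodic Orbits of Affine Systems with Impulse Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veer, Rakesh and Poulakakis proved that a transversal periodic orbit of a system with impulse effects is locally input-to-state stable (LISS), with some gain of class $\mathcal K$, whenever its unforced Poincaré map is asymptotically stable. We show that this gain admits no a priori bound, even when the vector field, the switching surface and the reset are all affine. We construct a family of such systems, in a fixed but large dimension, whose data are rational except that a parameter $\theta\in[0,1]$ is added to one reset entry. The orbit is LISS exactly when $\theta$ is irrational. Up to constant factors in the value and the argument, its optimal gain is $\varepsilon^{1/20}+1/q$, where $q$ is the least positive integer for which $q\theta$ is within $\varepsilon^{1/10}$ of an integer. Hence every number in $[0,1/20]$ occurs as a critical Hölder exponent, and any prescribed class-$\mathcal K$ function fails to be a gain for some LISS member of the family. A variant of the construction shows that LISS is undecidable for rational affine systems of a fixed dimension. All the examples have multipliers on the unit circle.

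## I. Introduction

A system with impulse effects (SIE) follows a differential equation until its state meets a switching surface, and is then reset. Periodic orbits of such systems model the gaits of legged robots, and their stability is usually studied through a Poincaré map [2]. Veer, Rakesh and Poulakakis [1] extended this method to disturbances acting on both the flow and the reset. Their Theorems 1 and 2 show that a transversal orbit is locally input-to-state stable (LISS) if and only if the fixed point of its unforced Poincaré map is locally asymptotically stable. Inputs of size $\varepsilon$ then move the state at most $\alpha(\varepsilon)$ from the orbit, for some gain $\alpha\in\mathcal K$. Related qualitative results appear in [3]–[5].

In this paper we ask whether that conclusion can be made quantitative, and whether its hypothesis can be checked. Both answers are positive when all multipliers lie inside the unit circle, since the gain is then linear. Otherwise, one would expect the best chance of success for *affine* SIEs, which consist of an affine flow, one hyperplane and one affine reset. Their Poincaré maps are nonlinear only through one scalar, the time to impact [6].

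For nonlinear vector fields, negative results are known. Arnold [7] and Il'yashenko [8] ruled out algebraic and analytic stability criteria, and Arnold suggested that the stable and the unstable members of an algebraic family might both be dense [9]. Gasanov [10] gives polynomial sinks with logarithmic overshoot, and others with no Lyapunov function definable in an exponentially bounded o-minimal structure. Korda [11] proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu [12] did the same for asymptotic stability. These results concern unforced nonlinear equations, while undecidability for piecewise affine maps [13] relies on switching among many regions. To our knowledge, neither a gain worse than every power nor undecidability was known for a transversal orbit of an affine SIE.

Our main result (Theorem 1) determines the optimal gain, up to constants, throughout a one-parameter family of affine SIEs that satisfy every assumption of [1]. The gain is governed by rational approximation of the parameter, and no single class-$\mathcal K$ function serves all the LISS members (Corollary 1). Theorem 2 shows that LISS is undecidable for rational affine data. The dimensions in both theorems are fixed, but they are large and we have not optimized them.

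The proofs make the successive flight times follow a polynomial vector field up to small errors, and use a field whose behavior survives these errors. Several ingredients have precedents. Storing monomials as states is Carleman's device. A radius driven by a flow on a sphere is used in [11], [12], Liouville frequencies are a known source of instability [14], and testing integrality with sines goes back to Richardson [15].

## II. Background

### A. Notation

The classes $\mathcal K$ and $\mathcal{KL}$ are as in [1]. We write $\mathbf 1=(1,\dots,1)$, and $\langle x\rangle$ for the distance from $x\in\mathbb R$ to the nearest integer. For $\delta,\varepsilon>0$ define
$$q_\theta(\delta):=\min\{q\in\mathbb Z,\ q\ge1:\ \langle q\theta\rangle\le\delta\},\qquad \Gamma_\theta(\varepsilon):=\varepsilon^{1/20}+\frac1{q_\theta(\varepsilon^{1/10})},$$
and put $\Gamma_\theta(0):=0$. Dirichlet's approximation theorem gives $q_\theta(\delta)\le1/\delta$ for $\delta\le1$. The function $\Gamma_\theta$ is increasing, and it tends to $0$ as $\varepsilon\searrow0$ if and only if $\theta$ is irrational.

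Positive constants $c,C$ and the constants in $O(\cdot)$ may change from line to line. They may depend on the system, but not on the solution, the inputs or the scale considered. Unless indicated, they are uniform in $\theta\in[0,1]$.

### B. Forced Affine Systems with Impulse Effects

An *affine SIE* on $\mathbb R^n$ has the form
$$\begin{aligned}\dot x&=f(x,u)=Ax+B_uu+f_0, && x\notin\mathcal S,\\ x^+&=\Delta(x^-,v)=Rx^-+B_vv+\Delta_0, && x^-\in\mathcal S,\end{aligned}$$
where $\mathcal S=\{H=0\}$ and $H$ is affine and nonconstant. The scalar input $u$ is continuous and bounded, and $v$ runs through a bounded scalar sequence $\bar v=\{v_k\}_{k\ge0}$. The inputs have *size at most $\varepsilon$* if $\|u\|_\infty,\|\bar v\|_\infty\le\varepsilon$. Solutions are right continuous. Their impact times are $t_0<t_1<\cdots$, and their *flight times* are $T_k:=t_{k+1}-t_k$.

Let $x^*\in\mathcal S$ satisfy $H(\Delta(x^*,0))>0$. Suppose that the unforced flow from $\Delta(x^*,0)$ first meets $\mathcal S$ at time $T^*$ and at the point $x^*$, and that $L_fH(x^*,0)<0$. We call the arc $\mathcal O$ traced during $[0,T^*)$ a *regular orbit*. Assumptions A.1–A.7 of [1] then all hold.

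### C. Stability Definitions

Throughout, $\delta_0:=\operatorname{dist}(x(0),\mathcal O)$, and initial states satisfy $H(x(0))>0$.

**Definition 1.** The orbit $\mathcal O$ is *LISS with gain* $\alpha\in\mathcal K$ if there are $\delta>0$ and $\beta\in\mathcal{KL}$ such that
$$\operatorname{dist}(x(t),\mathcal O)\le\beta(\delta_0,t)+\alpha(\varepsilon),\qquad t\ge0,$$
whenever $\delta_0<\delta$ and the inputs have size at most $\varepsilon<\delta$.

This is [1, Definition 1] with its two gains added together.

## III. Main Results

We first show that any polynomial recurrence with a suitable fixed point can govern the flight times of an affine SIE. Given $d\ge2$, write
$$\xi_k:=(T_{k-d},\dots,T_{k-1})-T^*\mathbf 1,\qquad k\ge d.$$

**Proposition 1.** *Let $\Phi$ be a polynomial in $d$ variables of degree at most $\bar N$, where $\bar N\ge1$, and suppose $\Phi(T^*\mathbf 1)=T^*\in(1/2,1)$. There is an affine SIE in which the coefficients of $\Phi$ fill one row of the reset, while all other data are integers determined by $d$ and $\bar N$. It has a regular orbit $\mathcal O$ determined by $d$, $\bar N$ and $T^*$. For small $\delta_0$ and $\varepsilon$, and for as long as $\xi_k$ remains small, the following hold.*

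*(i) For $k\ge d$,*
$$T_k=\Phi(T_{k-d},\dots,T_{k-1})+e_k,\qquad |e_k|\le3\varepsilon. \tag{1}$$

*(ii) We have $t_d=O(1)$, $\|\xi_d\|=O(\delta_0+\varepsilon)$, and $\operatorname{dist}(x(t),\mathcal O)=O(\delta_0+\varepsilon)$ for $t<t_d$. For $k\ge d$ and $t_k\le t<t_{k+1}$,*
$$|T_{k-1}-T^*|\le\operatorname{dist}(x(t),\mathcal O)\le C(\|\xi_k\|+\varepsilon). \tag{2}$$

*(iii) Any sequence with $|e_k|\le\varepsilon/4$ is realized, with $x(0)\in\mathcal O$ and $\xi_d=0$, by inputs of size at most $\varepsilon$. Either $u$ or $\bar v$ can be required to vanish.*

The main result follows from a suitable choice of $\Phi$.

**Theorem 1.** *There are $n$, constants $c,C,\varepsilon_0>0$, and affine SIEs $\Sigma_\theta$ on $\mathbb R^n$, $\theta\in[0,1]$, with a common regular orbit $\mathcal O$ and the following properties. The system $\Sigma_0$ has rational data, and $\Sigma_\theta$ is obtained from it by adding $\theta$ to one entry of $R$.*

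*(i) For every $\theta$ and every $\varepsilon\in(0,\varepsilon_0]$, some solution starting on $\mathcal O$, with inputs of size at most $\varepsilon$, satisfies*
$$\sup_t\operatorname{dist}(x(t),\mathcal O)\ge c\,\Gamma_\theta(c\varepsilon).$$
*Either $u$ or $\bar v$ can be required to vanish. If $\theta$ is irrational and $\varepsilon$ is small in terms of $\theta$, the supremum can be replaced by $\limsup_{t\to\infty}$.*

*(ii) For every irrational $\theta$ there are $\delta>0$ and $\beta\in\mathcal{KL}$ such that every solution with $\delta_0<\delta$ and inputs of size at most $\varepsilon<\delta$ satisfies*
$$\operatorname{dist}(x(t),\mathcal O)\le\beta(\delta_0,t)+C\,\Gamma_\theta(C\varepsilon),\qquad t\ge0.$$

The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of the $\mu'$ for which $\langle q\theta\rangle<q^{1-\mu'}$ for infinitely many $q$. Every value in $[2,\infty]$ occurs [16].

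**Corollary 1.** *In the family of Theorem 1, the following hold.*

*(i) $\mathcal O$ is LISS if and only if $\theta$ is irrational.*

*(ii) For irrational $\theta$, let $\lambda_\theta:=\min\{1/20,\ 1/(10\mu-10)\}$. A gain of the form $K\varepsilon^\lambda$ exists if $0<\lambda<\lambda_\theta$, and does not exist if $\lambda>\lambda_\theta$.*

*(iii) For every $\alpha\in\mathcal K$ there is a dense set of $\theta$ for which $\mathcal O$ is LISS, but no function $K\alpha(K\,\cdot)$ with $K>0$ is a gain.*

**Remark 1.** The nonzero multipliers of $\mathcal O$ are the fifth roots of unity, for every $\theta$. The large gain comes from transient growth: a small input triggers a long excursion, which then continues without forcing.

**Remark 2.** The dimension is large because monomials are stored as states. If the reset may be polynomial, the monomials of degree one suffice, and both estimates of Theorem 1 hold with $n=6$.

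Restricting to rational data does not make LISS checkable.

**Theorem 2.** *There are a dimension, a rational affine vector field, a rational hyperplane and an arc $\mathcal O$ with the following property. Among the rational affine resets that make $\mathcal O$ a regular orbit, those that make it LISS do not form a recursively enumerable set. In particular, LISS is undecidable.*

By [1, Theorems 1 and 2], the same holds for local asymptotic stability of the unforced Poincaré map.

## IV. Proof of Proposition 1

Write $\Phi(Y)=\sum_J\Phi_JY^J$, where $J=(j_1,\dots,j_d)$ is a multi-index. The state consists of a height $h$ and a register $g_J$ for each $J$ with $1\le|J|\le\bar N$. Put $g_0:=1$ and $H:=h$. The flow is
$$\dot h=-1+u,\qquad \dot g_J=j_d\,g_{(j_1,\dots,j_{d-1},\,j_d-1)},$$
where $\dot g_J=0$ if $j_d=0$. The reset is
$$h^+=\sum_J\Phi_Jg_J^-+v,\qquad g_J^+=\begin{cases}g^-_{(0,j_1,\dots,j_{d-1})},& j_d=0,\\ 0,& j_d>0.\end{cases}$$

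On $[t_k,t_{k+1})$, integration gives
$$g_J(t)=(t-t_k)^{j_d}\,g^-_{(0,j_1,\dots,j_{d-1})}(t_k).$$
Iterating this identity eliminates the initial values of the registers. For $k\ge d$ we obtain
$$g_J^-(t_k)=(T_{k-d},\dots,T_{k-1})^J,\qquad g_J(t)=(T_{k-d+1},\dots,T_{k-1},\,t-t_k)^J. \tag{3}$$
The point $x^*$ with $h=0$ and $g_J=(T^*)^{|J|}$ is reset to height $T^*$ and returns to itself. Since $L_fH=-1$ without input, its orbit is regular.

Integrating $\dot h$ over one flight gives (1), with $e_k=v_k+\int_{t_k}^{t_{k+1}}u\,dt$. In the range considered $1/2\le T_k\le2$, so $|e_k|\le3\varepsilon$. This proves (i).

A flight from a bounded height $h>0$ lasts $h+O(\varepsilon)$, and the flow and the reset are Lipschitz on bounded sets. Comparison with the unforced solution from a nearest point of $\overline{\mathcal O}$ therefore gives the claims about $[0,t_d)$. For the upper bound in (2), compare (3) and $h(t)=T_k-(t-t_k)+O(\varepsilon)$ with the point of $\overline{\mathcal O}$ at time $\min\{t-t_k,T^*\}$. For the lower bound, the register $g_{(0,\dots,0,1,0)}$ equals $T_{k-1}$ during the flight, whereas it equals $T^*$ everywhere on $\mathcal O$. This proves (ii).

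For (iii), use zero inputs before $t_d$, and compute the desired flight times from (1). Then take either $v_k=e_k$, or
$$u(t)=\frac{2e_k}{T_k}\sin^2\frac{\pi(t-t_k)}{T_k},\qquad t_k\le t\le t_{k+1}.$$
This $u$ is continuous, satisfies $|u|\le\varepsilon$, and has integral $e_k$ over the flight. As $h$ decreases strictly, the impact occurs at the intended time. ∎

## V. Proof of Theorem 1 and Theorem 2

Both proofs use one type of vector field. We analyze its approximate solutions, show that the flight times trace such solutions, and then specialize the field.

### A. A Vector Field with a Latch

Let $d=2m+1$ and $\omega=e^{2\pi i/d}$. Identify $y\in\mathbb R^d$ with its Fourier coefficients $(w,z)\in\mathbb R\times\mathbb C^m$:
$$w=\sum_{l=1}^dy_l,\qquad z_j=\sum_{l=1}^d\omega^{-jl}y_l.$$
Put $r:=\|z\|$, and use the norm $\|y\|^2:=w^2+r^2$. The cyclic shift $\sigma y=(y_2,\dots,y_d,y_1)$ fixes $w$ and multiplies $z_j$ by $\omega^j$.

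Let $X$ be the polynomial vector field
$$\begin{aligned}w'&=(5r^a-w)\big(w^2+r^{2a+2}-D(z)\big),\\ z'&=r^{a+b}(3r^a-w)\,z+i\,\Omega(z)z,\end{aligned} \tag{4}$$
where the prime denotes $d/d\tau$. We assume:

- B.1) $a$ and $b$ are even integers with $4\le b\le a$.
- B.2) $D$ is a real, $\sigma$-invariant polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$, homogeneous of degree $2a$, with $|D(z)|\le r^{2a}$.
- B.3) $\Omega$ is a real diagonal matrix whose entries are polynomials in the $|z_j|^2$, homogeneous in $z$ of degree at least $2a+2$.

Then $X$ commutes with $\sigma$. Define
$$N:=3a+2,\qquad \nu:=\max\{r,(|w|/6)^{1/a}\},\qquad \eta:=w/r^a,\qquad \zeta:=z/r.$$
The variable $\eta$ acts as a latch. While it is low, $r$ grows slowly and $\zeta$ rotates. If $D(\zeta)$ stays well below $r^2$ for long enough, $\eta$ rises permanently and $r$ decays.

Fix a small $r_0>0$, which will be decreased finitely many times. A piecewise $C^1$ curve $y(\tau)$ is *admissible* if $0<\nu\le r_0$ along it and its one-sided derivatives satisfy
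$$\|y'-X(y)\|\le\nu(y)^N/100.$$
The *growth region* is $\mathcal G:=\{r>0,\ -6\le\eta\le2\}$.

**Lemma 1.** *Every admissible curve has the following properties.*

*(i) In $\mathcal G$,*
$$\tfrac12r^{2a+b+1}\le r'\le10\,r^{2a+b+1},\qquad \|\zeta'-i\Omega(z)\zeta\|\le r^{N-1}/100. \tag{5}$$

*(ii) The curve visits the regions $\{|w|>6r^a\}$, $\mathcal G$, $\{2<\eta<4\}$ and $\{4\le\eta\le6\}$ in this order, possibly omitting some. The quantity $\nu$ decreases in the first and the last, and grows by a factor of at most $2$ in the third.*

*(iii) If $\nu\ge s$ throughout, the curve has duration $O(s^{-2a-b})$.*

*(iv) An arc in $\mathcal G$ on which $r\ge\rho$ and $D(\zeta)\le\rho^2/2$ has duration at most $8\rho^{-2a-2}$.*

*(v) The curve cannot leave the strip $-2\le\eta\le0$ while $D(\zeta)\ge2r^2$.*

*Proof.* Suppose first that $|w|>6r^a$, so that $|w|=6\nu^a$. The first factor of $w'$ in (4) has sign opposite to that of $w$, and modulus at least $\nu^a$. The second is at least $35\nu^{2a}$. Hence $|w|'\le-34\nu^{3a}$, and $\nu'\le-\nu^{2a+1}/a$.

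If $|\eta|\le6$, then $\nu=r$. The radial and tangential parts of $z'$ give the second estimate in (5), together with
$$r'=r^{2a+b+1}\big(3-\eta+O(r)\big). \tag{6}$$
Here we used $N\ge2a+b+2$. From $\eta'=w'/r^a-a\eta r'/r$ we get
$$\eta'=r^{2a}\big[(5-\eta)(\eta^2+r^2-D(\zeta))+E\big],\qquad |E|\le\frac{r^2}{100}+O(r^b)\le\frac{r^2}2. \tag{7}$$
Equation (6) completes (i), and shows that $r'\le-\frac12r^{2a+b+1}$ when $4\le\eta\le6$.

By (7), $\eta'>0$ at $\eta=-6$, $\eta'<0$ at $\eta=6$, and $\eta'\ge2r^{2a}$ for $2\le\eta\le4$. On this last interval $|d\log r/d\eta|\le r^b$. This proves (ii), and integrating the rates in the four regions proves (iii).

Under the hypotheses of (iv), equation (7) gives $\eta'\ge r^{2a}(3r^2/2-r^2/2)\ge\rho^{2a+2}$. Since $\eta$ ranges over an interval of length $8$, (iv) follows. Finally, $\eta'>0$ at $\eta=-2$, and $\eta'<0$ at $\eta=0$ when $D(\zeta)\ge2r^2$. This proves (v). ∎

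Call $\rho\in(0,r_0/8]$ a *barrier* if no admissible curve in $\mathcal G$ runs from $r=\rho$ to $r=2\rho$. By Lemma 1(ii),
$$\text{if }\rho\text{ is a barrier, an admissible curve starting in }\{\nu\le\rho\}\text{ stays in }\{\nu<4\rho\}. \tag{8}$$

### B. From Flight Times to Admissible Curves

Set $T^*:=\cos(\pi/(2d))$ and $\mathbb K:=\mathbb Q(T^*)$. The numbers $\cos(2\pi j/d)$ and $\sin(2\pi j/d)$ are cosines of integer multiples of $\pi/(2d)$, so they lie in $\mathbb K$. Thus a field with rational coefficients in $(w,\operatorname{Re}z,\operatorname{Im}z)$ has coefficients in $\mathbb K$ in the coordinates $y$. The next lemma, proved in the Appendix, lets us return to rational data.

**Lemma 2.** *From $\Psi\in\mathbb K[y_1,\dots,y_d]$ one can compute a rational polynomial $\Phi$, of degree bounded in terms of $d$ and $N$, such that $\Phi(T^*\mathbf 1+y)=\Psi(y)+O(\|y\|^{N+1})$.*

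Let $X_l$ be the $l$-th component of $X$ in the coordinates $y$. From now on we apply Proposition 1 to a polynomial satisfying
$$\Phi(T^*\mathbf 1+y)=T^*+y_1+X_1(y)+O(\|y\|^{N+1}). \tag{9}$$
Then (1) becomes
$$\xi_{k+1}=\sigma\xi_k+\big(0,\dots,0,\ X_1(\xi_k)+e_k+O(\|\xi_k\|^{N+1})\big). \tag{10}$$
This is Euler's method for $X$, applied to one coordinate at a time. The *polygon* of a solution is the piecewise linear curve with $y(j)=\xi_{(j+1)d}$ for $j=0,1,\dots$.

**Lemma 3.** *(i) Let $\nu(\xi_k)\le s\le r_0$, and consider the two vectors*
$$(e_k,\dots,e_{k+d-1})\qquad\text{and}\qquad \xi_{k+d}-\xi_k-X(\xi_k).$$
*If either has norm at most $s^{2a+3}$, then they differ by $O(s^{N+1})$, and*
$$\xi_{k+l}=\sigma^l\xi_k+O(s^{2a+3}),\qquad 0\le l\le d. \tag{11}$$

*(ii) There is $C_0$ with the following property. Suppose that all $|e_k|\le3\varepsilon$, and that $\nu\le r_0$ on an initial part of the polygon. Then every arc of that part on which $\nu>0$ and $\nu\ge C_0\varepsilon^{1/N}$ is admissible.*

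*Proof.* On the convex set $\{\nu\le2s\}$ we have $\|y\|=O(s)$ and $X=O(s^{2a+3})$, and the Jacobian of $X$ is $O(s^a)$. Also, $\nu$ is $\sigma$-invariant and subadditive, with $\nu(y)=O(\|y\|^{1/a})$ near $0$. Hence, starting from $\{\nu\le s\}$,
$$\text{a displacement }O(s^{2a+3})\text{ changes }\nu\text{ by }O(s^2)\text{ and }X\text{ by }O(s^{N+1}). \tag{12}$$

If the first vector is small, (11) follows from (10) by induction on $l$. If the second is small, (11) holds because each entry of $\xi_{k+l}$ is the corresponding entry of $\sigma^l\xi_k$ or of $\sigma^l\xi_{k+d}$. In both cases, equivariance and (12) give
$$X_1(\xi_{k+l})=X_{l+1}(\xi_k)+O(s^{N+1}),\qquad 0\le l<d.$$
Substitution in (10) proves (i).

For (ii), take a point $y$ of such an arc, on a segment with initial vertex $\xi_k$. Let $C_0\ge2$ and $s:=\max\{\nu(\xi_k),\varepsilon^{1/N}\}$. Part (i) applies, and (12) gives $s\le2\nu(y)$ and
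$$\|y'-X(y)\|\le C(\varepsilon+s^{N+1})\le C(C_0^{-N}+r_0)\,\nu(y)^N.$$
It remains to choose $C_0$ large and $r_0$ small. ∎

Barriers now yield a LISS estimate.

**Lemma 4.** *Let $\Lambda$ be nondecreasing on $[0,s_0]$, with $\Lambda(s)\ge s$ and $\Lambda(0+)=\Lambda(0)=0$. Suppose that $\Lambda(s)$ is a barrier for every $s\in(0,s_0]$. Then there is $\beta\in\mathcal{KL}$ such that, for all small $\delta_0$ and $\varepsilon$,*
$$\operatorname{dist}(x(t),\mathcal O)\le\beta(\delta_0,t)+C\Lambda(C\varepsilon^{1/N}),\qquad t\ge0.$$
*In particular, $\mathcal O$ is LISS.*

*Proof.* If $\varepsilon=0$ and $\xi_d=0$, the polygon is zero and (13) below is trivial. Otherwise, suppose that $\nu(y(\tau_0))\le s$, where $s>0$ and $C_0\varepsilon^{1/N}\le s\le s_0$. We claim that $\nu<4\Lambda(s)$ at all later times.

If not, consider the first later time at which $\nu=4\Lambda(s)$, and the last preceding time at which $\nu=s$. The arc between them is admissible by Lemma 3(ii), contrary to (8). We apply this argument first with $\tau_0=0$. It shows that $\nu$ never reaches $r_0$, so that Proposition 1 and Lemma 3 apply at all times. The claim then follows for every $\tau_0$.

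By Lemma 1(iii), the polygon meets $\{\nu\le s\}$ within time $O(s^{-2a-b})$. Therefore
$$\nu(y(\tau))\le4\Lambda\Big(\max\big\{C_0\varepsilon^{1/N},\ \min\{\nu(\xi_d),\,C\tau^{-1/(2a+b)}\}\big\}\Big). \tag{13}$$
Proposition 1(ii) gives $\nu(\xi_d)\le C\delta_0^{1/a}+C\varepsilon^{1/N}$, and each unit of $\tau$ lasts at most $2d$ units of $t$. Combining (13) with (11) and Proposition 1(ii), we obtain
$$\operatorname{dist}(x(t),\mathcal O)\le C\Lambda\big(C\min\{\delta_0^{1/a},(1+t)^{-1/(2a+b)}\}\big)+C\Lambda(C\varepsilon^{1/N}).$$
Since $\Lambda$ is nondecreasing and $\Lambda(0+)=0$, it has a class-$\mathcal K$ majorant. Using that majorant, and bounding the minimum by the geometric mean, turns the first term into a class-$\mathcal{KL}$ function. ∎

### C. The Optimal Gain

*Proof of Theorem 1.* Take $m=2$, $d=5$ and $a=b=6$, so that $N=20$. Let
$$D(z)=r^2\big[(\operatorname{Im}z_1^5)^2+(\operatorname{Im}z_2^5)^2\big],\qquad \Omega(z)=r^{16}\Theta,\qquad \Theta=\operatorname{diag}(1,\theta).$$
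Assumptions B.1–B.3 hold. The field is affine in $\theta$, so Lemma 2 gives rational polynomials $\Phi^0,\Phi^1$ for which $\Phi^0+\theta\Phi^1$ satisfies (9).

In the resulting SIE, $\theta$ appears only in $h^+$, where it multiplies a nonconstant rational affine function of the registers. Take that function as a coordinate in place of one register. Then $\theta$ enters a single entry of $R$. This change of coordinates alters distances by bounded factors, so we may argue in the original ones.

Consider an admissible arc in $\mathcal G$ with initial direction $\zeta_0$, and let $\ell:=\int r^{16}d\tau$ along it. Differentiating $e^{-i\ell\Theta}\zeta$ and using (5) gives
$$\tfrac1{10}r^{-3}\le\frac{d\ell}{dr}\le2r^{-3},\qquad \|\zeta-\hat\zeta(\ell)\|\le\frac r{50},\quad\text{where }\hat\zeta(\ell):=e^{i\ell\Theta}\zeta_0. \tag{14}$$

*Upper bound.* Let $\theta$ be irrational. Put $M:=1000$ and
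$$q:=q_\theta(Ms^2),\qquad \rho=\Lambda(s):=\max\{s,M/q\}.$$
The function $\Lambda$ is nondecreasing and tends to $0$ with $s$. We show that $\rho$ is a barrier whenever $\rho\le r_0/8$.

Let $p$ be an integer nearest to $q\theta$. Minimality of $q$ gives $\gcd(p,q)=1$, and Dirichlet's theorem gives $|q\theta-p|\le Ms^2\le1/q$. Moreover, $q\rho^2\le1/M$. Indeed, this is Dirichlet's bound if $\rho=s$, and otherwise $q\rho^2=M\rho\le Mr_0$.

Suppose that an admissible arc in $\mathcal G$ runs from $r=\rho$ to $r=2\rho$. By (14), $\ell$ increases along it by at least $\rho^{-2}/30\ge7q$.

Assign arguments to the two coordinates of $\zeta_0$, arbitrarily for a zero coordinate. The first argument of $\hat\zeta$ lies in $2\pi\mathbb Z$ at the values $\ell_j=\ell_0+2\pi j$, $0\le j<q$, for some $\ell_0\in[0,2\pi)$. The numbers $jp/q$ cover all multiples of $1/q$ modulo $1$, and $|j\theta-jp/q|\le1/q$. Hence, for some $j$, the second argument of $\hat\zeta(\ell_j)$ is within $3\pi/q$ of $2\pi\mathbb Z$.

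The arc covers the interval $\ell_j\le\ell\le\ell_j+\rho/100$. On it, the distance from $\zeta$ to $\mathbb R^2\subset\mathbb C^2$ is at most
$$\frac{3\pi}q+\frac\rho{100}+\frac{2\rho}{50}\le\frac\rho{10}.$$
Since $|\operatorname{Im}\zeta_j^5|\le5|\operatorname{Im}\zeta_j|$, we have $D(\zeta)\le\rho^2/4$ there. This part of the arc lasts at least $(\rho/100)(2\rho)^{-16}$. For small $r_0$ this exceeds $8\rho^{-14}$, contradicting Lemma 1(iv).

Thus $\Lambda(s)$ is a barrier for all small $s$. Lemma 4 now gives part (ii).

*Lower bound.* Let $\theta\in[0,1]$ be arbitrary. Put $s:=c_1\varepsilon^{1/20}$ with $c_1$ small, let $q:=q_\theta(s^2/100)$, and let $p\in[0,q]$ be an integer nearest to $q\theta$. We use the input to reach radius $s$ with a suitable phase, and then switch it off.

Let $\tilde X$ be the field (4) with $r^{14}$ replaced by $-r^{14}$ in the equation for $w$. On the strip $-2\le\eta\le0$ we have $\tilde X-X=O(r^{20})$. Since $D\ge0$, this strip is forward invariant for $\tilde X$ at small $r$, and $3r^{19}\le r'\le5r^{19}$ in it.

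Follow $\tilde X$ from $w=0$, $z=s^{20}(1,e^{i\phi})/\sqrt2$ until $r=s$. The final direction is
$$\zeta_0=(e^{i\phi_1},e^{i\phi_2})/\sqrt2,\qquad \phi_1=L(\phi),\quad \phi_2=\phi+\theta L(\phi),$$
where $L(\phi)=\int r^{16}d\tau$ is continuous and $2\pi$-periodic in $\phi$. Therefore $q\phi_2-p\phi_1$ takes every real value. Choose $\phi$ so that it equals $\pi/10$.

Sample this solution at unit time steps, counted backward from its endpoint. The earliest sample has norm $O(s^{20})$, and we precede it by the point $0$. By (12), consecutive points $\xi,\xi^+$ of this list satisfy
$$\xi^+-\xi-X(\xi)=O(s^{20}).$$
Prescribe them as the first vertices of the polygon. Lemma 3(i) shows that the required $e_k$ are $O(s^{20})$, so $|e_k|\le\varepsilon/4$ if $c_1$ is small. By Proposition 1(iii), either input alone can supply them.

From then on set $e_k=0$. By Lemma 3(ii), applied from this time with $\varepsilon=0$, the polygon is admissible while $0<\nu\le r_0$. While it remains in the strip, (14) gives $\ell\le s^{-2}$. The arguments $\hat\phi_1,\hat\phi_2$ of $\hat\zeta(\ell)$ therefore satisfy
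$$|q\hat\phi_2-p\hat\phi_1-\pi/10|=|q\theta-p|\,\ell\le1/100.$$
Consequently
$$\tfrac12\le|\sin(5q\hat\phi_2-5p\hat\phi_1)|\le q\big(|\sin5\hat\phi_1|+|\sin5\hat\phi_2|\big).$$
As $|\hat\zeta_j|=2^{-1/2}$, we have $|\operatorname{Im}\hat\zeta_j^5|\ge1/(23q)$ for some $j$. Using (14) again,
$$\sqrt{D(\zeta)}\ge\frac1{23q}-\frac r{10}\ge2r\qquad\text{whenever } r\le\frac1{50q}.$$
By Lemma 1(v) and (5), the radius therefore reaches $\max\{s,r_0/q\}$. Some flight time then differs from $T^*$ by at least a constant multiple of this number. The lower bound in (2) gives the estimate in part (i).

If $\theta$ is irrational and $\varepsilon$ is small, (13) shows that the unforced polygon subsequently tends to $0$. Once a vertex has norm at most $s^{20}$, it can replace the point $0$ in the list above. The excursion can thus be repeated indefinitely, which proves the claim about $\limsup$. ∎

*Proof of Corollary 1.* By Theorem 1(i), every gain is at least $c\Gamma_\theta(c\varepsilon)$ for small $\varepsilon$. For rational $\theta$ this bound does not tend to $0$. For irrational $\theta$, every class-$\mathcal K$ function that dominates $C\Gamma_\theta(C\varepsilon)$ near $0$ is a gain. This proves (i).

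If $\mu'>\mu$, then $\langle q\theta\rangle\ge c'q^{1-\mu'}$ for all $q$, with $c'$ depending on $\theta$ and $\mu'$. Hence $1/q_\theta(\delta)\le(\delta/c')^{1/(\mu'-1)}$. If $1<\mu'<\mu$, then $1/q_\theta(\delta)\ge\delta^{1/(\mu'-1)}$ for arbitrarily small $\delta$ of the form $q^{1-\mu'}$. This proves (ii).

For (iii), let $\theta=\theta_0+\sum_j2^{-n_j}$, where $\theta_0\in[0,1)$ is dyadic and $n_1$ is large. Put $q_j:=2^{n_j}$ and $\delta_j:=2^{n_j+1-n_{j+1}}$. Choose the integers $n_j$ successively so that
$$n_{j+1}-n_j\ge j,\qquad \alpha(j\delta_j^{10})\le1/(jq_j).$$
Such numbers $\theta$ are irrational and dense in $[0,1]$, and $\langle q_j\theta\rangle\le\delta_j$. At $\varepsilon_j:=\delta_j^{10}/c$, every gain is eventually at least $c/q_j\ge cj\,\alpha(cj\varepsilon_j)$. This exceeds $K\alpha(K\varepsilon_j)$ for large $j$. ∎

### D. Undecidability

*Proof of Theorem 2.* We use the following form of the Davis–Putnam–Robinson–Matiyasevich theorem [17]. There are $m\ge2$ and $G\ge1$ such that the integer polynomials $Q$ in $m-1$ variables, of degree at most $G$, that have no zero in positive integers do not form a recursively enumerable set.

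Given $Q$, let $d=2m+1$. For a unit vector $\zeta\in\mathbb C^m$ with nonzero entries, put
$$I_j:=|\zeta_j|^2,\qquad \psi_j:=d\arg\zeta_j,\qquad \gamma_j:=I_j/I_m,\qquad \Pi:=I_1\cdots I_m,$$
and define
$$F:=\tfrac14-Q(\gamma_1,\dots,\gamma_{m-1})^2-\sum_{j<m}\big(\sin^2\psi_j-\gamma_j^2\sin^2\psi_m\big).$$
Let $L:=d+2G+3$. Since $\sin^2\psi_j=(\operatorname{Im}\zeta_j^d)^2/I_j^d$, the function $\Pi^{L-1}F$ is a $\sigma$-invariant homogeneous polynomial with rational coefficients. From its coefficients we compute a rational $c_Q>0$ with $c_Q|\Pi^{L-1}F|\le1$ on the unit sphere.

Fix even integers $b\ge3G+12$ and $a\ge\max\{2b,mL\}$, and set
$$D(z):=c_Q\,r^{2a}\,(\Pi^LF)(z/r),\qquad \Omega(z):=r^{2a+4}\operatorname{diag}(|z_1|^2,\dots,|z_m|^2).$$
Assumptions B.1–B.3 hold, and $|D(\zeta)|\le\min_jI_j$. Lemma 2 and Proposition 1 produce a rational affine SIE, computable from $Q$, in which only the reset depends on $Q$. It suffices to prove that $\mathcal O$ is LISS exactly when $Q$ has no zero in positive integers.

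On an admissible arc in $\mathcal G$, let $\ell:=\int r^{2a+6}d\tau$, and let $\zeta_0$ and $I^0$ be the initial values. Put $\hat\zeta(\ell):=e^{i\ell\operatorname{diag}I^0}\zeta_0$. By (5),
$$\tfrac1{10}r^{5-b}\le\frac{d\ell}{dr}\le2r^{5-b},\qquad \frac{dI_j}{dr}=O(r^{a-b}).$$
Thus $I_j-I_j^0=O(r^{a-b+1})$. The derivative of $e^{-i\ell\operatorname{diag}I^0}\zeta$ with respect to $r$ is then $O(r^{a-2b+6}+r^{a-b})=O(r^6)$, and so
$$\|\zeta-\hat\zeta(\ell)\|=O(r^7). \tag{15}$$

*Case (a): $Q$ has a zero $\gamma$ in positive integers.* Choose $\zeta_0$ with positive entries and $I^0_j/I^0_m=\gamma_j$. Along $\hat\zeta$ we have $\psi_j=\gamma_j\psi_m$, and hence $|\sin\psi_j|\le\gamma_j|\sin\psi_m|$. Therefore $F\ge1/4$, and $D(\hat\zeta)$ is bounded below by a positive constant.

By (15) and Lemma 1(v), the unforced polygon from $(w,z)=(0,s\zeta_0)$ reaches a positive radius independent of the small number $s$. Prescribing $d$ flight times takes $\xi_d=0$ to this starting point with $e_k=O(s)$. Arbitrarily small inputs thus cause a fixed deviation from $\mathcal O$, and $\mathcal O$ is not LISS.

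*Case (b): $Q$ has no such zero.* We show that every small $\rho$ is a barrier. An admissible arc in $\mathcal G$ from $r=\rho$ to $r=2\rho$ would increase $\ell$ by at least $c\rho^{6-b}\ge c\rho^{-3G-6}$. We claim that
$$D(\hat\zeta(\ell_*))\le\rho^3\quad\text{for some }\ell_*=O(\rho^{-3G-4}),\ \ell_*\ge0. \tag{16}$$

If some $I_j^0\le\rho^3$, take $\ell_*=0$. Otherwise the ratios $\gamma_j=I_j^0/I_m^0$ lie in $(\rho^3,\rho^{-3})$. Consider the values of $\ell$ at which $\psi_m\in\pi\mathbb Z$ along $\hat\zeta$. They are $O(\rho^{-3})$ apart, and $\psi_j/\pi$ advances by $\gamma_j$ from one to the next. At each of them,
$$F=\tfrac14-Q(\gamma)^2-\sum_{j<m}\sin^2\psi_j.$$

Let $\delta:=\rho^{3G+1}$. If $\langle\gamma_j\rangle\ge\delta$ for some $j$, then $\psi_j/\pi$ moves on $\mathbb R/\mathbb Z$ by a fixed step of length between $\delta$ and $1/2$. Within $O(1/\delta)$ steps it lies outside $(-1/6,1/6)$, and then $F\le0$.

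In the remaining case, $\gamma$ is within $O(\delta)$ of a vector of positive integers, at which $|Q|\ge1$. Hence $|Q(\gamma)|\ge1-O(\delta\rho^{-3(G-1)})\ge1/2$, and again $F\le0$. This proves (16).

For small $\rho$, the arc covers $\ell_*\le\ell\le\ell_*+\rho^3$. On this part, (15) and (16) give $D(\zeta)\le C\rho^3\le\rho^2/2$. Its duration is at least $\rho^3(2\rho)^{-2a-6}>8\rho^{-2a-2}$, contrary to Lemma 1(iv). Lemma 4 with $\Lambda(s)=s$ now shows that $\mathcal O$ is LISS. ∎

## VI. Example: Three Values of the Reset Entry

The following members of the family $\Sigma_\theta$ have the same flow, switching surface, orbit and multipliers.

For $\theta=1/2$ we have $q_\theta\le2$. Arbitrarily small inputs drive the state a fixed distance from $\mathcal O$.

For $\theta=\sqrt2-1$ we have $\langle q\theta\rangle\ge1/(4q)$, so $1/q_\theta(\delta)\le4\delta$. The optimal gain has exact order $\varepsilon^{1/20}$.

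For $\theta=\sum_j2^{-n_j}$ with $n_1=1$ and $n_{j+1}=2^{n_j}$, the integers $q_j=2^{n_j}$ satisfy $\langle q_j\theta\rangle\le2q_j2^{-q_j}$. The orbit is LISS. However, along a sequence $\varepsilon\to0$, inputs of size at most $\varepsilon$ cause recurring deviations of at least $c/\log(1/\varepsilon)$.

## VII. Conclusion

The class-$\mathcal K$ gain provided by [1] cannot be replaced by a power, a logarithm or any other prescribed function, even for affine systems of one fixed dimension. Its hypothesis, asymptotic stability of the unforced Poincaré map, is undecidable for rational affine data. We do not know the smallest dimension in which either phenomenon occurs.

## Appendix

*Proof of Lemma 2.* Let $M_*$ be the minimal polynomial of $T^*$ over $\mathbb Q$. Substituting $T=T^*+s$ defines a homomorphism $\mathbb Q[T]\to\mathbb K[s]/(s^{N+1})$. Since $T^*$ is a simple root of $M_*$, the kernel is generated by $M_*^{N+1}$. Comparing dimensions over $\mathbb Q$ shows that the map is onto. Linear algebra therefore yields $W\in\mathbb Q[T]$ with
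$$W(T^*+s)=T^*+O(s^{N+1}).$$
Write each coefficient of $\Psi$ as $\Psi_J=P_J(T^*)$, where $P_J\in\mathbb Q[T]$ and $\deg P_J<\deg M_*$. Then
$$\Phi(Y):=\sum_{|J|\le N}P_J(W(Y_1))\prod_{l=1}^d\big(Y_l-W(Y_l)\big)^{j_l}$$
has the required properties. ∎
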